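\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Start}{\mathit{Start}}
\newcommand{\Row}{\mathit{Row}}
\newcommand{\End}{\mathit{End}}
\newcommand{\up}{\mathit{up}}
\newcommand{\down}{\mathit{down}}
\newcommand{\fits}{\triangleleft}

\title{A Short Proof that Conjunctive Query Inseparability\\
for \ALC{} Ontologies is Undecidable}
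\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two knowledge bases (KBs) are inseparable by conjunctive queries (CQs) if
they give the same certain answers to all CQs in a given signature. Botoeva,
Lutz, Ryzhikov, Wolter and Zakharyaschev proved that inseparability of an
\EL{} KB and an \ALC{} KB is undecidable, as is CQ entailment of the latter
by the former, and that this remains so for rooted CQs and for the full
signature. We give a short proof in which one reduction covers all of these
cases. It uses a finite automaton, four axiom schemes and an ABox with three
individuals, and it needs no products of models or model-theoretic criteria.
It also gives more: the \EL{} KB can be taken to have an empty TBox and the
same ABox as the \ALC{} KB. From the same construction we derive the known
undecidability results for TBoxes, in which the query signature is restricted.
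\end{abstract}

\section{Introduction}

When a description logic (DL) ontology is used for querying data, one version
of it can replace another as long as the answers to the relevant queries do
not change. Query inseparability makes this requirement precise. For knowledge
bases (KBs) in many Horn DLs, inseparability by conjunctive queries (CQs) is
decidable~\cite{Games}. Botoeva, Lutz, Ryzhikov, Wolter and
Zakharyaschev~\cite{IJCAI,AIJ} discovered that it becomes undecidable in
\ALC. The reason is that a query can be certain although the place where it
matches depends on the model.

\begin{example}
Take the ABox $\{A(a)\}$ and the axiom
$A \sqsubseteq \exists R.\big(B \sqcap (\End \sqcup \exists R.(B \sqcap \End))\big)$.
The CQ $\exists t\,(B(t) \wedge \End(t))$ is entailed, with a match either one
or two steps away from $a$. If we add $R(a,a)$ to the ABox, the loop can make
up for the difference, and every model has a match exactly two steps away
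from $a$.
\end{example}

If the query is a long path and its two possible matches are one row of a grid
apart, then the query compares each row with the next one. This idea, due
to~\cite{IJCAI,AIJ}, leads to the main undecidability theorem of~\cite{AIJ}
(Theorems~20--22 and~24 there): \emph{it is undecidable whether an \EL{} KB
CQ entails an \ALC{} KB, and whether the two are CQ inseparable; both problems
stay undecidable for rooted CQs, and with or without a restriction on the
signature of queries.}

Most of the original proof is concerned with showing that no \emph{other}
query tells the two KBs apart. It characterises entailment by finite partial
homomorphisms between products of models, and then analyses the product of the
minimal models of the \ALC{} KB. Rooted queries need a second pair of KBs,
inseparability needs a further argument for each pair, and the full signature
needs a transfer theorem.

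In this paper, we keep the idea of the two shifted matches and replace the
rest by three observations.
\begin{itemize}
\item[--] The first KB can be a bare ABox $\D$ with three individuals. The
only obstructions to mapping a query to $\D$ are certain labelled paths, and
the map is given by reachability. The second KB adds a TBox to $\D$, so
entailment and inseparability are the same question. A loop in $\D$ takes care
of rooted queries.
\item[--] Each such path can be refuted separately, by a model that puts the
marker $\End$ wherever it does not complete the path. Thus no product of
models is needed.
\item[--] An auxiliary concept name is hidden from CQs by writing it as
$X \sqcup Y$, for fresh $X$ and $Y$, since either disjunct can be left empty.
This gives the full signature.
\end{itemize}
The outcome is slightly stronger than the original theorem: one cannot even
decide whether an \ALC{} TBox adds any CQ answer to those of a given ABox with
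three individuals.

Section~\ref{sec:prelim} fixes notation and states the tiling problem that we
reduce from, which is also the starting point of~\cite{AIJ}. Apart from its
undecidability and textbook facts about finite automata, we use no outside
results. Section~\ref{sec:kb} contains the whole proof of the main theorem
(Theorem~\ref{thm:main}). Section~\ref{sec:tbox}, which the main theorem does
not depend on, derives the undecidability results for TBoxes in
\cite[Theorem~43]{AIJ}. Sections~\ref{sec:related} and~\ref{sec:concl} discuss
earlier work and the limits of the method. We do not treat the decidability
and complexity results of~\cite{AIJ} for unions of CQs and for Horn TBoxes.

\section{Preliminaries}\label{sec:prelim}

\ALC{} concepts are built from concept names, $\top$ and $\bot$ by means of
$\neg$, $\sqcap$, $\sqcup$, $\exists R$ and $\forall R$, for role names $R$.
\EL{} concepts use only concept names, $\top$, $\sqcap$ and $\exists R$. A
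\emph{TBox} is a finite set of inclusions between concepts. An \emph{ABox} is
a finite set of assertions $B(b)$ and $R(b,b')$, where $B$ is a concept name
and $b,b'$ are individual names. A \emph{KB} is a pair $(\T,\A)$ of a TBox and
an ABox. The semantics is the usual one; it makes no difference below whether
the unique name assumption is adopted. A \emph{signature} is a set of concept
and role names, and the \emph{full} signature contains all of them.

A \emph{CQ} $q$ is a conjunction of atoms $B(t)$ and $R(t,t')$ in which some
variables are existentially quantified; the others are its answer variables.
It is \emph{rooted} (an \emph{rCQ}) if each variable is connected to an answer
variable in the undirected graph formed by the role atoms. Substituting a
tuple $\vec a$ of individual names for the answer variables gives a set of
atoms $q(\vec a)$, whose variables and individual names we call \emph{terms}.
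A \emph{homomorphism} from a set of atoms to an interpretation $\I$ is a map
on terms that makes all the atoms true. It is a \emph{match} if it also sends
each individual name $b$ to $b^{\I}$. We write $\K \models q(\vec a)$ if
$q(\vec a)$ has a match in every model of $\K$.

We also read a set of atoms as an interpretation whose elements are its terms.
In this sense, $(\emptyset,\A) \models q(\vec a)$ iff $q(\vec a)$ has a match
in $\A$. An \emph{$R$-path} of length $k \ge 0$ is a sequence of $k+1$
elements, not necessarily distinct, each an $R$-successor of the one before.

\begin{definition}
Let $\K_1,\K_2$ be consistent KBs, $\Sigma$ a signature and
$\Q \in \{\text{CQ},\text{rCQ}\}$. Then $\K_1$ \emph{$\Sigma$-$\Q$ entails}
$\K_2$ if, for every query $q$ in $\Q$ over $\Sigma$ and every tuple $\vec a$
of individuals of $\K_2$ with $\K_2 \models q(\vec a)$, these individuals
occur in $\K_1$ and $\K_1 \models q(\vec a)$. The KBs are
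\emph{$\Sigma$-$\Q$ inseparable} if this holds in both directions.
\end{definition}

An instance of the \emph{rectangle tiling problem} consists of a finite set of
tiles $T$, each with four colours $\up(T)$, $\down(T)$, $\mathit{left}(T)$ and
$\mathit{right}(T)$, together with an initial tile, a wall colour and a
ceiling colour.
\begin{itemize}
\item[--] A \emph{row} is a non-empty sequence $T_1 \cdots T_n$ of tiles such
that $\mathit{right}(T_i) = \mathit{left}(T_{i+1})$ for $i<n$, and
$\mathit{right}(T_n)$ is the wall colour.
\item[--] A \emph{stack} is a non-empty sequence $\rho_1,\dots,\rho_m$ of rows
such that $\rho_1$ begins with the initial tile, and $\up(T)$ is the ceiling
colour for all $T$ in $\rho_m$.
\item[--] A stack is a \emph{tiling} if, for each $j<m$, the word of
$\up$-colours of $\rho_j$ equals the word of $\down$-colours of $\rho_{j+1}$.
\end{itemize}
It is undecidable whether an instance has a tiling, by the classical encoding
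of halting computations as tilings~\cite{vEB}.

\section{Undecidability of (r)CQ Entailment and Inseparability for \ALC{} KBs}
\label{sec:kb}

Fix an instance of the tiling problem. We first restate it as a question about
a regular language, then turn an automaton for that language into a TBox, and
finally compare the TBox with the empty one.

\subsection{From tilings to words}

Let $\Lambda$ consist of the concept names $\Start$, $\Row$ and $c_k$, for all
colours $c$ and $k \in \mathbb{Z}_3$. We call the members of $\Lambda$
\emph{letters}, and the members of $\Gamma = 2^{\Lambda}$ \emph{labels}. A
\emph{probe} is a word over $\Lambda$ that begins with $\Start$. A word
$w_1 \cdots w_n$ over $\Lambda$ \emph{fits} a word $\gamma_1 \cdots \gamma_n$
over $\Gamma$ if $w_i \in \gamma_i$ for all $i$. We write $w \fits z$ if $w$
fits a suffix of $z$.

Given a stack $\rho_1,\dots,\rho_m$, let $\beta_j$ result from $\rho_j$ by
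replacing each tile $T$ with the label $\{\down(T)_{j-1},\, \up(T)_j\}$, where
subscripts of colours are taken modulo~3. Define the \emph{markers}
$\mu_0 = \{\Start\}$, $\mu_1 = \{\Start,\Row\}$ and $\mu_j = \{\Row\}$ for
$j \ge 2$. The \emph{code} of the stack is the word $x\#y$, where $\#$ is a
new symbol and
\[
x = \mu_0\, \beta_1\, \mu_1 \cdots \beta_{m-1}\, \mu_{m-1},
\qquad\qquad y = \beta_m\, \mu_m .
\]
The set $L$ of all codes is an effectively regular language. Indeed, the
definition of a stack never compares two rows. An automaton can therefore
guess the tiles as it reads, remembering only the previous tile, the row
number modulo~3, whether the row is the first one, and whether it has
passed~$\#$.

\begin{lemma}\label{lem:words}
There is a tiling iff there are $x\#y \in L$ and a probe $w$ such that
$w \fits x$ and $w \fits xy$.
\end{lemma}

\begin{proof}
Let $x\#y$ be the code of a stack. We show that such a probe exists iff this
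stack is a tiling. Let $x' = \mu_1\, \beta_2\, \mu_2 \cdots \beta_m\, \mu_m$,
which is a suffix of $xy$. If a probe fits a suffix of $x$ and a suffix of
$xy$, then the second begins further to the right than the first. As $\Start$
occurs only in $\mu_0$ and $\mu_1$, these suffixes are $x$ and $x'$.
Conversely, every word that fits $x$ is a probe. So the required probe exists
iff $x$ and $x'$ have the same length and their labels intersect position by
position.

Markers intersect only markers, and $\mu_{j-1}$ intersects $\mu_j$. The
condition therefore says that, for each $j<m$, the words $\beta_j$ and
$\beta_{j+1}$ have the same length and intersect position by position. Since
$j-1$, $j$ and $j+1$ are distinct modulo~3, the labels
$\{\down(T)_{j-1}, \up(T)_j\}$ and $\{\down(T')_j, \up(T')_{j+1}\}$ intersect
iff $\up(T) = \down(T')$.
\end{proof}

\subsection{The knowledge bases}

Take a complete deterministic automaton for $L$ over $\Gamma \cup \{\#\}$,
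with initial state $p_0$ and transition function $\delta$. For each state $p$,
let $Q_p$ abbreviate $X_p \sqcup Y_p$, where $X_p$ and $Y_p$ are fresh concept
names. The TBox $\T$ contains the following inclusions, for all states $p$:
\begin{align}
A &\sqsubseteq Q_{p_0}, \label{ax:init}\\
Q_p &\sqsubseteq \exists R.\big(Q_{\delta(p,\gamma)} \sqcap
      \textstyle\bigsqcap_{B \in \gamma} B\big)
      && \text{for } \gamma \in \Gamma, \label{ax:step}\\
Q_p &\sqsubseteq \End \sqcup Q_{\delta(p,\#)}, \label{ax:or}\\
Q_p &\sqsubseteq \End && \text{if $p$ is accepting.} \label{ax:final}
\end{align}
Informally, $\T$ generates the tree $\Gamma^*$ and requires, for each
$x\#y \in L$, that $x$ or $xy$ be in $\End$. The ABox $\D$ has the individuals
$a$, $s$ and $e$, with the assertions given by the table
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
individual & concept names & $R$-successors\\
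\hline
$a$ & $A$, $\End$ & $a$, $s$, $e$\\
$s$ & all letters & $a$, $s$\\
$e$ & $\End$, all letters except $\Start$ & $a$, $s$, $e$\\
\hline
\end{tabular}
\end{center}
Our KBs are $\K_1 = (\emptyset,\D)$ and $\K_2 = (\T,\D)$. Both are consistent:
as $\T$ uses neither $\neg$ nor $\bot$, we obtain a model by making every
concept name and $R$ hold everywhere. We set
$\Sigma = \Lambda \cup \{R,\End\}$.

An element is \emph{blank} if it belongs to no letter. For a probe
$w = w_1 \cdots w_n$, a \emph{$w$-path} is an $R$-path $d_1,\dots,d_n$ such
that each $d_i$ is in $w_i$ and $d_n$ is in $\End$. Note that $\D$ has no
$w$-path for any probe $w$. Such a path would begin at $s$ and avoid the blank
element $a$, so it would stay at $s$, which is not in $\End$.

Let $q_w$ be the CQ without answer variables stating that there is a $w$-path.
For $k \ge |w|$, let $q_w^k(t)$ be the rCQ stating that some $R$-path of
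length $k$ starts at $t$ and has a $w$-path as a final segment. Both queries
are over $\Sigma$, and neither has a match in $\D$. The next two lemmas show
that $\K_2$ entails one of these queries exactly when there is a tiling.

\begin{lemma}\label{lem:yes}
If there is a tiling, then there are a probe $w$ and $k \ge |w|$ such that
$(\T,\{A(a)\}) \models q_w$ and $(\T,\{A(a),R(a,a)\}) \models q_w^k(a)$.
\end{lemma}

\begin{proof}
Take $x\#y$ and $w$ from Lemma~\ref{lem:words}, let $k = |xy|$, and consider a
model of $(\T,\{A(a)\})$. By \eqref{ax:init} and \eqref{ax:step}, there is an
$R$-path from $a$ whose elements after $a$ satisfy, in turn, the labels of
$x$, and whose last element $d$ is in $Q_{\delta(p_0,x)}$. If $d$ is in
$\End$, this path ends with a $w$-path because $w \fits x$. Otherwise, $d$ is
in $Q_{\delta(p_0,x\#)}$ by \eqref{ax:or}. Then \eqref{ax:step} extends the
path along $y$ to an element of $Q_{\delta(p_0,x\#y)}$, which is in $\End$ by
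\eqref{ax:final}. The extended path ends with a $w$-path because $w \fits xy$.
In either case the length is at most $k$. If $R(a,a)$ holds, we make it
exactly $k$ by first going round the loop.
\end{proof}

\begin{lemma}\label{lem:no}
If there is no tiling, then, for every probe $w$, the KB $\K_2$ has a model
$\I_w$ without a $w$-path. Moreover, in $\I_w$, the element $a$ is blank and
is the only instance of $A$, and all symbols other than those of $\D$ and the
$X_p$ are empty.
\end{lemma}

\begin{proof}
Attach the tree $\Gamma^*$ to $\D$, identifying the empty word with $a$. Each
node $z\gamma$ is an $R$-successor of $z$ and belongs to exactly the letters
in $\gamma$. For $z \in \Gamma^*$, we put
\[
z \in \End^{\I_w} \quad\text{iff}\quad \text{$w \fits z$ does not hold};
\]
for the empty word, this agrees with $\End(a) \in \D$. A $w$-path would avoid
the blank element $a$, and so lie either in $\D$ or in the tree. We have
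already excluded the former. In the latter case it would end at some $z$ with
$w \fits z$, which is not in $\End$.

It remains to interpret the $X_p$. For a word $u$ over $\Gamma \cup \{\#\}$,
let $\bar u$ be $u$ with all occurrences of $\#$ erased. Call $u$
\emph{admissible} if $\bar v \notin \End^{\I_w}$ for every prefix $v\#$ of
$u$, and set
\[
X_p^{\I_w} = \{\, \bar u \mid u \text{ is admissible and }
\delta(p_0,u) = p \,\}.
\]
Now \eqref{ax:init} holds because the empty word is admissible. If $u$ is
admissible, then so is $u\gamma$, which gives \eqref{ax:step}, and so is $u\#$
unless $\bar u$ is in $\End$, which gives \eqref{ax:or}. For \eqref{ax:final},
let $u = x\#y \in L$ be admissible. Then $x$ is not in $\End$, that is,
$w \fits x$. As there is no tiling, Lemma~\ref{lem:words} rules out
$w \fits xy$. Hence $\bar u = xy$ is in $\End$.
\end{proof}

\subsection{From paths to arbitrary queries}

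The ABox $\D$ was chosen so that we need not examine any other queries.

\begin{lemma}\label{lem:hom}
Let $q$ be a set of atoms over the symbols of $\D$. Suppose that $q$ has no
$w$-path for any probe $w$, and that every term $t$ with $A(t) \in q$ is
blank. Then there is a homomorphism $h$ from $q$ to $\D$ that sends all blank
terms to $a$. If $\D \subseteq q$, then $h$ is a match.
\end{lemma}

\begin{proof}
Define
\[
h(t) = \begin{cases}
a & \text{if $t$ is blank},\\
s & \text{if some $R$-path of non-blank terms leads from a term in $\Start$
          to $t$},\\
e & \text{otherwise}.
\end{cases}
\]
Atoms $A(t)$ are preserved by assumption, and atoms with letters by the
definition of $h$. If $\End(t) \in q$, then $h(t) \neq s$, for otherwise we
could pick a letter at each term of the path to $t$ and obtain a $w$-path. The
only $R$-edge missing from $\D$ is $(s,e)$. It is never needed: if $h(t)=s$
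and $R(t,t') \in q$, then $t'$ is blank or extends the path to $t$. Finally,
let $\D \subseteq q$. Then $h(a) = a$ and $h(s) = s$ because of the atoms
$A(a)$ and $\Start(s)$, and $h(e) = e$ because $e$ is non-blank and in $\End$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Q \in \{\text{CQ},\text{rCQ}\}$. It is undecidable
\begin{enumerate}
\item[(i)] whether an \EL{} KB $\Sigma$-$\Q$ entails an \ALC{} KB, and
\item[(ii)] whether an \EL{} KB and an \ALC{} KB are $\Sigma$-$\Q$
inseparable,
\end{enumerate}
both when $\Sigma$ is part of the input and when it is the full signature.
This holds even if the \EL{} KB has the empty TBox and the two KBs have the
same ABox, with three individuals.
\end{theorem}

\begin{proof}
The KBs $\K_1$, $\K_2$ and the signature $\Sigma = \Lambda \cup \{R,\End\}$
are computable from the tiling instance. If there is a tiling, then
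Lemma~\ref{lem:yes} gives an rCQ over $\Sigma$ with $\K_2 \models q_w^k(a)$
and $\K_1 \not\models q_w^k(a)$. It thus suffices to show that, if there is no
tiling, then $\K_1$ and $\K_2$ give the same answers to all CQs, in any
signature.

Every answer over $\K_1$ is an answer over $\K_2$. Conversely, suppose
$\K_2 \models q(\vec a)$. Then $q' = q(\vec a) \cup \D$ has a match in every
model $\I_w$ of Lemma~\ref{lem:no}. Hence $q'$ has no $w$-path for any probe
$w$, its terms in $A$ are blank, and it uses only the symbols of $\D$ and the
$X_p$. Swapping the extensions of $X_p$ and $Y_p$ in $\I_w$, for all $p$,
gives another model of $\K_2$, so $q'$ does not use the $X_p$ either. By
Lemma~\ref{lem:hom}, $q'$ has a match in $\D$, and therefore
$\K_1 \models q(\vec a)$.
\end{proof}

\section{Undecidability of (r)CQ Entailment and Inseparability for \ALC{}
TBoxes}\label{sec:tbox}

In this section, the ABox is no longer fixed. We move $\D$ into an \EL{} TBox
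and reuse the lemmas above.

\begin{definition}
Let $\Theta = (\Sigma_1,\Sigma_2)$ be a pair of signatures. A TBox $\T_1$
\emph{$\Theta$-$\Q$ entails} a TBox $\T_2$ if $(\T_1,\A)$ $\Sigma_2$-$\Q$
entails $(\T_2,\A)$ for every ABox $\A$ over $\Sigma_1$ that is consistent
with both TBoxes. They are \emph{$\Theta$-$\Q$ inseparable} if this holds in
both directions.
\end{definition}

Let $U_a$ stand for $A$, and let $U_s$ and $U_e$ be fresh concept names. Set
\[
\T_1 = \{\, U_b \sqsubseteq B \mid B(b) \in \D \,\} \cup
       \{\, U_b \sqsubseteq \exists R.U_{b'} \mid R(b,b') \in \D \,\},
\qquad \T_2 = \T_1 \cup \T .
\]
From now on, we interpret each $U_b$ as $\{b\}$ in $\D$ and in the $\I_w$.
This makes $\D$ a model of $\T_1$, and each $\I_w$ a model of $\T_2$.

\begin{lemma}\label{lem:tbox}
Suppose there is no tiling. If $\A$ is an ABox over $\{A,R\}$, $q$ is a CQ
over $\Sigma$ and $(\T_2,\A) \models q(\vec a)$, then
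$(\T_1,\A) \models q(\vec a)$.
\end{lemma}

\begin{proof}
Unravel $\I_w$ into a tree: its nodes are the $R$-paths from $a$, each
belonging to the concept names of its last element and having its one-step
extensions as $R$-successors. This tree is a model of $\T_2$ without a
$w$-path. Let $\J_w$ result from $\A$ by attaching a copy of the tree to each
$b$ with $A(b) \in \A$, identifying the root with $b$. The elements of these
copies, including the roots, are \emph{tree nodes}, and those other than the
roots are \emph{anonymous}. Then $\J_w$ is a model of $(\T_2,\A)$, because the
remaining individuals belong to no concept name and the edges of $\A$ cannot
falsify an axiom of $\T_2$. All individuals are blank, so $\J_w$ has no
$w$-path.

Write $q$ for $q(\vec a)$; it has a match in every $\J_w$. Call a term
\emph{deep} if some $R$-path in $q$, possibly of length~0, leads to it from a
non-blank term. Every match in a $\J_w$ sends deep terms to anonymous
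elements, and so sends any two $R$-predecessors of a deep term to the same
element. We identify such predecessors for as long as possible. The resulting
set of atoms still has a match in every $\J_w$, and each of its matches in any
interpretation yields a match of $q$. We may thus assume that each deep term
has at most one predecessor. The deep terms are then variables, they are
closed under successors, and they form a forest since no cycle passes through
an anonymous element. As $q$ has no $w$-path for any probe $w$,
Lemma~\ref{lem:hom} gives a homomorphism $h$ from $q$ to $\D$ that sends blank
terms to $a$.

Let $\M$ be a model of $(\T_1,\A)$. We construct a match $g$ of $q$ in $\M$.
Fix a match $f$ of $q$ in some $\J_w$. Since $\T_1$ contains
$A \sqsubseteq \exists R.A$, there is a map $\pi$ from $\J_w$ to $\M$ that
preserves individuals and $R$-edges and sends all tree nodes into $A^{\M}$.
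Put $g(t) = \pi(f(t))$ for all terms $t$ that are not deep. These terms are
blank, so the atoms among them use only $R$ and $\End$. They are preserved by
$g$, because only tree nodes of $\J_w$ are in $\End$ and
$A \sqsubseteq \End$ is in $\T_1$.

For deep $t$, we choose $g(t) \in U_{h(t)}^{\M}$, working down the forest.
\begin{itemize}
\item[--] Suppose $t$ has a predecessor $t'$. Then $g(t') \in U_{h(t')}^{\M}$:
by construction if $t'$ is deep, and otherwise because $h(t') = a$ and $f(t')$
is a tree node. As $R(h(t'),h(t)) \in \D$, the element $g(t')$ has an
$R$-successor in $U_{h(t)}^{\M}$, which we take as $g(t)$.
\item[--] Suppose $t$ has no predecessor. Then any element of $U_{h(t)}^{\M}$
will do. One exists because $\pi(f(t)) \in A^{\M}$ and
$A \sqsubseteq \exists R.U_{h(t)}$ is in $\T_1$.
\end{itemize}
The axioms $U_b \sqsubseteq B$ ensure that $g$ preserves the concept atoms of
deep terms.
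\end{proof}

\begin{theorem}\label{thm:tbox}
(i) For $\Q \in \{\text{CQ},\text{rCQ}\}$ and $\Theta$ given as part of the
input, it is undecidable whether an \EL{} TBox $\Theta$-$\Q$ entails an \ALC{}
TBox, and whether the two are $\Theta$-$\Q$ inseparable.

(ii) For CQs, this remains so if $\Sigma_1$ is the full signature, and also if
$\Sigma_1 = \Sigma_2$.
\end{theorem}

\begin{proof}
In both parts, the \ALC{} TBox will contain the \EL{} TBox, so that entailment
and inseparability coincide.

(i) Let $\Theta = (\{A,R\},\Sigma)$. If there is no tiling, then $\T_1$
$\Theta$-CQ entails $\T_2$ by Lemma~\ref{lem:tbox}. If there is one, take
$\A = \{A(a),R(a,a)\}$, which is consistent with $\T_2$. Lemma~\ref{lem:yes}
gives $(\T_2,\A) \models q_w^k(a)$, while $\D$ is a model of $(\T_1,\A)$ in
which this query fails.

(ii) Let $\T^{\neg}$ result from $\T$ by replacing each concept name
$Z \notin \Sigma$ with $\neg Z'$, for a fresh name $Z'$. With a fresh role
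name $P$, set
\[
\T_1^* = \T_1 \cup \{\top \sqsubseteq \exists P.A\}, \qquad
\T_2^* = \T_1^* \cup \T^{\neg} \cup \{\top \sqsubseteq \exists P.\neg A'\}.
\]
We show that, for any $\Sigma_1$ containing $R$, the TBox $\T_1^*$
$(\Sigma_1,\Sigma)$-CQ entails $\T_2^*$ iff there is no tiling.

Suppose there is a tiling, and let $\A = \{R(a,a)\}$. This ABox is consistent
with $\T_2^*$: leave the primed names empty and make all other symbols hold
everywhere. Reading each $Z$ as $\neg Z'$ turns any model of $\T_2^*$ into a
model of $\T$ in which $A$ is non-empty. So $(\T_2^*,\A) \models q_w$ for the
probe $w$ of Lemma~\ref{lem:yes}. But $q_w$ fails in $\D$, which becomes a
model of $(\T_1^*,\A)$ when $P$ holds between all elements.

Suppose there is no tiling. Let $\A$ be any ABox and $q$ a CQ over $\Sigma$
with $(\T_2^*,\A) \models q(\vec a)$. Assume that $q(\vec a)$ has no match in
some model $\M$ of $(\T_1^*,\A)$. Passing to a component, we may take
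$q(\vec a)$ to be connected. For an arbitrary model $\N$ of $(\T_2,\{A(a)\})$,
form the disjoint union of $\M$ and $\N$, with individual names interpreted as
in $\M$. Let $P$ hold between all its elements, and interpret each $Z'$ as the
complement of $Z^{\N}$ in the union. The result is a model of $(\T_2^*,\A)$:
\begin{itemize}
\item[--] $\T_1$ holds in both parts, and $\T^{\neg}$ holds because $\neg Z'$
denotes $Z^{\N}$;
\item[--] the two axioms with $P$ hold because $A^{\N}$ is non-empty;
\item[--] $\A$ holds because no extension has shrunk on $\M$.
\end{itemize}
So $q(\vec a)$ has a match in the union. As it is connected and does not use
$P$ or primed names, this is a match in $\N$, and $q(\vec a)$ contains no
individual names. Since $\N$ was arbitrary, $q(\vec a)$ is entailed by
$(\T_2,\{A(a)\})$, and hence by $(\T_1,\{A(a)\})$, by Lemma~\ref{lem:tbox}.
But $\M$ is a model of $\T_1$ in which $A$ is non-empty. Thus $q(\vec a)$ has
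a match in $\M$, a contradiction.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Botoeva et al.~\cite{IJCAI,AIJ}, surveyed
in~\cite{Survey}; we know of no other proof of their undecidability theorem.
The following ideas are theirs: listing the rows of a tiling along a path with
markers $\Start$, $\Row$ and $\End$; using one disjunction to force two
matches a row apart; counting rows modulo~3; using a loop for rooted queries;
letting blank elements absorb the unintended queries; and using a role outside
the query signature in Theorem~\ref{thm:tbox}\,(ii). Our ABox $\D$ can be seen
as a finite variant of the infinite canonical model of their \EL{} KB. Our
contribution is to use this finite structure as the ABox of both KBs, and to
replace the analysis of products by Lemmas~\ref{lem:no} and~\ref{lem:hom}. The
full signature is obtained in~\cite{AIJ} by a technique of Lutz and
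Wolter~\cite{LW12}, which hides a concept name behind two fresh roles. For CQs
over a fixed ABox, the disjunction $X_p \sqcup Y_p$ is enough.

Several of our tools are familiar from elsewhere. Lemma~\ref{lem:words} is in
the spirit of the result of Barcel\'o, Figueira and Libkin~\cite{BFL} that one
cannot decide whether a regular relation meets the suffix relation; we do not
use that result. Lemma~\ref{lem:hom} is a simple instance of the
correspondence, standard in constraint satisfaction, between homomorphisms to
a finite template and the absence of obstructions such as trees or
paths~\cite{FV}. The identification of predecessors in Lemma~\ref{lem:tbox} is
the usual elimination of forks~\cite{Lutz08}.

Comparison with the empty ontology is called triviality by Jung, Lutz and
Marcinkowski~\cite{JLM}, who prove it undecidable for guarded existential
rules. Their problem ranges over all databases in a given schema, whereas
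Theorem~\ref{thm:main} concerns a given ABox and relies on disjunction.

\section{Conclusion and Future Work}\label{sec:concl}

One pair of KBs, $(\emptyset,\D)$ and $(\T,\D)$, accounts for the
undecidability of CQ and rCQ entailment and inseparability between \EL{} and
\ALC{} KBs, for a given signature as well as for the full one. The argument
depends on refuting the paths of a query one at a time. This does not work for
unions of CQs, which can name both alternatives of a disjunction, and indeed
their inseparability problem for \ALC{} KBs is decidable~\cite{AIJ}. For
TBoxes, our results keep the query signature restricted. They do not settle
the questions left open in~\cite{AIJ} about \ALC{} TBoxes, in particular
inseparability for unions of CQs and for the full signature.

\end{document}
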